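# A Short Proof of Convergence and Stability for Projected Gradient Descent on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

***Abstract*— We give an elementary proof of the main results of Hauswirth, Bolognani, Hug, and Dörfler on continuous-time projected gradient descent. The feasible set is a subset of an embedded Riemannian manifold, described by smooth constraints whose active gradients are linearly independent.**

**We prove that every bounded solution approaches the set of equilibria. If a global solution starts at every feasible point, we also prove that an isolated equilibrium is a local minimizer if and only if it is asymptotically stable. Uniqueness of solutions is not required.**

**The argument rests on one pointwise inequality, tested against one cutoff function. It uses no invariance principle, set-valued regularization, or normal cone.**

## I. Introduction

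Following the direction of steepest descent is one of the oldest ways to minimize a function. When the variable is confined to a manifold and must also satisfy inequality constraints, this direction is found by projecting the negative gradient on a cone. The resulting vector field can jump when a constraint becomes active, so the textbook theory of gradient flows does not apply as it stands.

Hauswirth, Bolognani, Hug, and Dörfler [1] studied this flow as a feedback law for power systems. They assume linearly independent active constraints, unique global solutions, and compact sublevel sets. Their main results state that solutions approach the set of equilibria, and that the local minimizers are exactly the asymptotically stable equilibria whenever all equilibria are isolated. Their proof relies on an invariance principle for discontinuous systems, see [2]. A later and more general treatment [3] passes through Krasovskii solutions of a differential inclusion. A third route is the theory of gradient flows in metric spaces, where limit points are known to be equilibria if the upper gradient is lower semicontinuous [4, Proposition 2.37].

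In this paper we prove the results of [1] directly. Let $F$ be the projected gradient field and $r$ the metric. The cost decreases at the rate $\|F\|_r^2$, and near any point that is not an equilibrium we show that

$$1+\|F\|\le c\,\|F\|_r^2 .$$

Suppose that a solution accumulates at such a point. A cutoff function centered there and evaluated along the solution is then integrable, and so is its derivative. It therefore tends to zero, which is a contradiction. The stability statements follow in a few lines each.

The ingredients have a long history. Deducing convergence from an integrable dissipation rate is the idea behind integral invariance principles [5], [6] and the classical analysis of gradient-like systems [7]. It is used for a related constrained flow in [8] and for locally Lipschitz systems in [9]. Lower semicontinuity of the norm of the projected gradient appears, for convex sets, in [10]. The extension property in our Lemma 1 is a form of Clarke regularity [11, Chapter 6]. The vanishing of an integrable function with integrable derivative is a standard relative of Barbălat's lemma [12], and the stability of strict minimizers is proved by Lyapunov's argument, as in [1], [13]. We claim none of these ideas, nor the theorems, as new. Our contribution is a short and complete proof.

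Section II sets up the problem and proves the only geometric fact that we need. Section III contains the convergence and stability results. Section IV compares the proof with earlier ones and shows by example that the geometric fact cannot be omitted.

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $B_\rho(z)$ is the closed Euclidean ball with center $z$ and radius $\rho$. The Jacobian of a map $h$ is $\nabla h$. For an index set $J$, the map $g_J$ collects the components $g_j$ with $j\in J$.

## II. Preliminaries

### A. Manifold and feasible set

Let $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ be smooth, with $\nabla h$ of rank $m$ wherever $h=0$. We consider the manifold and the closed feasible set

$$\mathcal M:=\{x\in\mathbb R^n \mid h(x)=0\},\qquad \mathcal K:=\{x\in\mathcal M\mid g(x)\le 0\}.$$

The manifold carries an arbitrary Riemannian metric $r$, which induces a norm $\|\cdot\|_r$ on each tangent space $T_x\mathcal M=\ker\nabla h(x)$. The cost $\phi$ is the restriction to $\mathcal M$ of a smooth function on $\mathbb R^n$. Its differential and gradient are related by $D_x\phi(w)=\langle\operatorname{grad}\phi(x),w\rangle_r$.

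Neighborhoods and local minimizers are understood relative to $\mathcal K$. The following constraint qualification, taken from [1], is in force throughout Sections II and III.

**Assumption 1.** *At each $x\in\mathcal K$, the rows of $\nabla h(x)$ and the rows $\nabla g_j(x)$ with $g_j(x)=0$ form a linearly independent family.*

### B. Inward tangent cones

The *inward tangent cone* $T_x^>\mathcal K\subseteq T_x\mathcal M$ consists of the initial velocities of all smooth curves $\gamma:[0,\epsilon)\to\mathcal K$ with $\gamma(0)=x$ and $\epsilon>0$. The next lemma shows that an inward direction persists at nearby points.

**Lemma 1.** *Let $z\in\mathcal K$. Then $T_z^>\mathcal K$ is a closed convex cone. For each $v\in T_z^>\mathcal K$ there is a continuous map $V$, defined on a neighborhood of $z$ in $\mathcal K$, such that $V(z)=v$ and $V(x)\in T_x^>\mathcal K$ for all $x$ in that neighborhood.*

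*Proof.* Let $J:=\{j\mid g_j(z)=0\}$ and $k:=n-m-|J|$. By Assumption 1 there is a matrix $L\in\mathbb R^{k\times n}$ such that

$$\Psi(x):=\big(h(x),\,g_J(x),\,L(x-z)\big)$$

has an invertible Jacobian at $z$. Hence $\Psi$ is a diffeomorphism on an open set $U\ni z$ of $\mathbb R^n$, which we shrink until $g_j<0$ on $U$ for all $j\notin J$. A point $x\in U$ is then feasible exactly when $\Psi(x)$ lies in the closed convex cone

$$C:=\{0\}^m\times(-\infty,0]^{|J|}\times\mathbb R^{k}.$$

For $x\in\mathcal K\cap U$ and $\xi\in C$, the curve $s\mapsto\Psi^{-1}(\Psi(x)+s\xi)$ is feasible for small $s\ge0$. Therefore $\nabla\Psi(x)^{-1}C\subseteq T_x^>\mathcal K$.

Conversely, since $\Psi(z)=0$, a smooth feasible curve $\gamma$ that leaves $z$ with velocity $v$ satisfies $\nabla\Psi(z)v=\lim_{s\downarrow0}\Psi(\gamma(s))/s\in C$. Thus $T_z^>\mathcal K=\nabla\Psi(z)^{-1}C$, and we can take $V(x):=\nabla\Psi(x)^{-1}\nabla\Psi(z)v$. □

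### C. Solutions and stability

Given a vector field $F$ on $\mathcal K$, a *solution* of $\dot x=F(x)$ is a locally absolutely continuous curve $x:[0,\infty)\to\mathcal K$ that satisfies the equation almost everywhere. A *limit point* of a solution is the limit of a sequence $x(t_i)$ with $t_i\to\infty$. It belongs to $\mathcal K$ because $\mathcal K$ is closed.

An *equilibrium* is a zero $x^*$ of $F$. It is *isolated* if some neighborhood contains no other equilibrium. It is *stable* if, for each neighborhood $\mathcal U$ of $x^*$, all solutions that start close enough to $x^*$ stay in $\mathcal U$. It is *asymptotically stable* if, in addition, all solutions that start close enough to $x^*$ converge to it.

## III. Projected Gradient Descent over the Feasible Set

### A. The projected gradient field

By Lemma 1, each tangent vector has a unique nearest point in the inward tangent cone. We may therefore define the system of [1].

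**Definition 1.** *Projected gradient descent is the system*

$$\dot x=F(x),\qquad F(x):=\arg\min_{w\in T_x^>\mathcal K}\|w+\operatorname{grad}\phi(x)\|_r^2 . \tag{1}$$

In [1], solutions are assumed to exist and to be unique. We keep only the first half of this hypothesis, and we invoke it only where stated.

**Assumption 2.** *Each point of $\mathcal K$ is the initial value of at least one solution of* (1).

All that we need to know about the projection is expressed by the quadratic function

$$Q_x(w):=-2D_x\phi(w)-\|w\|_r^2 .$$

**Lemma 2.** *For all $x\in\mathcal K$,*

$$-D_x\phi(F(x))=\|F(x)\|_r^2=Q_x(F(x))=\max_{w\in T_x^>\mathcal K}Q_x(w). \tag{2}$$

*Proof.* Since $Q_x(w)=\|\operatorname{grad}\phi(x)\|_r^2-\|w+\operatorname{grad}\phi(x)\|_r^2$, the vector $F(x)$ maximizes $Q_x$ over the cone. In particular, $s\mapsto Q_x(sF(x))$ attains its maximum over $s\ge 0$ at $s=1$. Its derivative vanishes there, which is the first equality. Substituting the first equality into $Q_x(F(x))$ gives the second. □

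By the chain rule and (2), every solution satisfies

$$\phi(x(0))-\phi(x(T))=\int_0^T\|F(x(t))\|_r^2\,dt\qquad\text{for all }T\ge0. \tag{3}$$

In particular, the cost never increases along a solution.

### B. Convergence

Near a point that is not an equilibrium, the integrand in (3) dominates both the constant $1$ and the speed of the solution.

**Lemma 3.** *If $z\in\mathcal K$ and $F(z)\ne0$, there are $\rho\in(0,1]$ and $c>0$ such that*

$$1+\|F(x)\|\le c\,\|F(x)\|_r^2\qquad\text{for all }x\in\mathcal K\cap B_\rho(z). \tag{4}$$

*Proof.* Extend $v=F(z)$ to a map $V$ as in Lemma 1. By (2), the continuous function $x\mapsto Q_x(V(x))$ is a lower bound for $\|F(x)\|_r^2$, and its value at $z$ is $\|F(z)\|_r^2>0$. Hence $\|F\|_r\ge\delta$ on $\mathcal K\cap B_\rho(z)$ for some $\delta>0$ and $\rho\in(0,1]$. Over this compact set, continuity of the metric gives $\|\cdot\|\le\kappa\|\cdot\|_r$ for some $\kappa$. Now (4) holds with $c:=\delta^{-2}+\kappa\delta^{-1}$. □

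**Theorem 1.** *Under Assumption 1, every limit point of a solution of* (1) *is an equilibrium, and every bounded solution converges to the set of equilibria. If the sublevel sets of $\phi$ in $\mathcal K$ are compact, all solutions converge to this set.*

*Proof.* Let $x(t_i)\to z$ with $t_i\to\infty$. Taking $T=t_i$ in (3) shows that $\|F(x(\cdot))\|_r^2$ is integrable on $[0,\infty)$. Suppose that $F(z)\neq0$, take $\rho$ and $c$ from Lemma 3, and set

$$u(t):=\max\{0,\ \rho-\|x(t)-z\|\}.$$

As a $1$-Lipschitz function of $x(t)$, the function $u$ is locally absolutely continuous and satisfies $|\dot u|\le\|\dot x\|$ almost everywhere. We claim that

$$u(t)+|\dot u(t)|\le c\,\|F(x(t))\|_r^2\qquad\text{for almost all }t. \tag{5}$$

If $x(t)\in B_\rho(z)$, this follows from (4) and $u\le1$. Otherwise $u$ vanishes near $t$.

By (5), $\dot u$ is integrable, so $u$ has a limit at infinity. Since $u$ is integrable too, the limit is zero. This contradicts $u(t_i)\to\rho$, and hence $F(z)=0$.

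A bounded solution converges to the set of its limit points by compactness, which gives the second claim. The last claim follows because, by (3), a solution stays in the sublevel set of its initial value. □

*Remark* 1. Theorem 1 contains [1, Theorem 3]. The hypothesis there is worded as compactness of level sets, but its proof uses the sublevel sets, and we read it that way. The literal reading would fail for $\phi(x)=x$ on $\mathbb R$.

### C. Stability and local optimality

We begin with the first-order condition for a minimum.

**Lemma 4.** *Every local minimizer $x^*$ of $\phi$ on $\mathcal K$ is an equilibrium of* (1).

*Proof.* Some smooth feasible curve leaves $x^*$ with velocity $F(x^*)$. The right derivative of $\phi$ along this curve at $x^*$ is nonnegative by minimality, and it equals $-\|F(x^*)\|_r^2$ by (2). □

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for $x^*\in\mathcal K$.*

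(a) *If $x^*$ is an asymptotically stable equilibrium of* (1), *it is a strict local minimizer of $\phi$ on $\mathcal K$.*

(b) *If $x^*$ is a strict local minimizer of $\phi$ on $\mathcal K$, it is a stable equilibrium of* (1).

*Proof.* For (a), take a feasible $x_0\ne x^*$ close to $x^*$ and a solution that starts at $x_0$. It converges to $x^*$, so it is not constant. Letting $T\to\infty$ in (3) gives

$$\phi(x_0)-\phi(x^*)=\int_0^\infty\|\dot x(t)\|_r^2\,dt>0 .$$

For (b), note that $x^*$ is an equilibrium by Lemma 4. For every small $\rho>0$, the minimum $\alpha$ of $\phi$ on the compact set $\{x\in\mathcal K\mid\|x-x^*\|=\rho\}$ exceeds $\phi(x^*)$. Here $\alpha:=\infty$ if the set is empty. A solution that starts close enough to $x^*$ has cost below $\alpha$ initially, and by (3) at all times. It therefore never meets this set and, being continuous, stays in $B_\rho(x^*)$. □

Combining the two theorems yields the characterization of minimizers.

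**Corollary 1.** *Under Assumptions 1 and 2, the following are equivalent for an isolated equilibrium $x^*$ of* (1):

(i) *$x^*$ is a local minimizer of $\phi$ on $\mathcal K$;*

(ii) *$x^*$ is a strict local minimizer of $\phi$ on $\mathcal K$;*

(iii) *$x^*$ is a stable equilibrium;*

(iv) *$x^*$ is an asymptotically stable equilibrium.*

*If all equilibria are isolated, the equivalence holds for every $x^*\in\mathcal K$.*

*Proof.* Fix $\rho>0$ such that $x^*$ is the only equilibrium in $\mathcal K\cap B_\rho(x^*)$.

If (i) holds, any nearby feasible point with the same cost is also a local minimizer. By Lemma 4 it is an equilibrium, so it equals $x^*$. This proves (ii), and (ii) implies (iii) by Theorem 2(b).

If (iii) holds, solutions that start near $x^*$ stay in $B_\rho(x^*)$. By Theorem 1 their only limit point is $x^*$, so they converge to it. This proves (iv), and (iv) implies (i) by Theorem 2(a).

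The last claim follows because each of (i)–(iv) makes $x^*$ an equilibrium, by Lemma 4 or by definition. □

*Remark* 2. Theorem 2 and Corollary 1 contain [1, Theorem 4] and [1, Corollary 1], respectively, without the hypotheses of uniqueness and compact sublevel sets. For smooth costs, isolation cannot be dropped from Corollary 1 [14]. For subanalytic, locally semiconvex costs on $\mathbb R^n$, a characterization without isolation is given in [15].

## IV. Relation to Earlier Proofs

### A. What the proof avoids

Apart from compactness and elementary calculus, we have used three facts: the inverse function theorem, the existence of a unique nearest point in a closed convex set, and the fundamental theorem of calculus for absolutely continuous functions. Each of the earlier routes that we know requires more.

The proof in [1] quotes a description of the tangent cones, the decomposition of a vector along a cone and its dual, and an invariance principle. Principles of this kind need limit sets to be invariant, which is usually obtained from continuous dependence on the initial value [2]. That property is not verified in [1]. Our proof of Theorem 1 looks at a single solution, so the question does not arise.

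The treatment in [3] regularizes $F$ to a set-valued map, studies the resulting inclusion, and returns to (1) through an equivalence theorem for Clarke regular sets. It achieves more than we do, since it proves existence of solutions and covers irregular sets. None of this machinery is needed for the results of [1].

To apply [4, Proposition 2.37], one must identify the solutions of (1) as gradient flows in a metric space, with respect to a strong upper gradient. One must also prove that this upper gradient is lower semicontinuous. Here the regularity step is the proof of Lemma 3, and inequality (5) replaces both the identification and the abstract theorem.

Finally, the usual form of Barbălat's lemma does not apply to the dissipation rate, which can jump along a solution. This can be handled by a one-sided variant of the lemma, as in [8], or by estimates over a sequence of time intervals, as in [6], [7]. The cutoff $u$ makes both unnecessary.

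### B. Why the extension property is needed

Assumption 1 enters the proof only through Lemma 1. The following example shows that the first half of that lemma, on closedness and convexity, would not suffice.

Equip $\mathcal M=\mathbb R^2$ with the Euclidean metric, remove a cusp, and consider

$$\mathcal K:=\mathbb R^2\setminus\{(a,b)\mid a>0,\ -a^2<b<0\},\qquad \phi(a,b):=\tfrac12a^2+\tfrac12(b+1)^2 .$$

The set $\mathcal K$ is closed, and the sublevel sets are compact. The inward tangent cone is the whole plane at interior points and at the origin. At all other boundary points it is a closed half-plane. Thus $F$ is well defined, and (2) and (3) hold.

On the half-axis $\{a>0,\ b=0\}$ we have $F=(-a,0)$. Everywhere else $F=(-a,-b-1)$. On the lower edge of the cusp, this is because the convex set $\{b\le-a^2\}\subset\mathcal K$ contains $(0,-1)$. Hence $a(t)=a(0)e^{-t}$, while $b$ obeys $\dot b=-b-1$ unless the solution reaches the half-axis, after which $b$ stays at zero. Solutions therefore exist and are unique.

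The only equilibrium is $(0,-1)$, yet the solution $(e^{-t},0)$ converges to the origin. What fails is the second half of Lemma 1: the inward vector $(0,-1)$ at the origin has no continuous inward extension along the half-axis. In particular, this set admits no description that satisfies Assumption 1, so the example does not contradict the theorems of [1].

## V. Conclusion

For feasible sets with linearly independent active constraints, we have shown that bounded solutions of projected gradient descent approach the set of equilibria. When global solutions exist from every feasible point, an isolated equilibrium is asymptotically stable exactly when it is a local minimizer. As in [1], the existence of solutions is a hypothesis and is not proved here.

The proof consists of one change of coordinates, one variational formula for the projected gradient, and one cutoff function.
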